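\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\I}{\mathbf{I}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{On the number of passes needed for classification based on sorted distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many modifications of the nearest neighbor classifier see a test case only through its sorted distances from the competing classes. We show that this reduction can destroy almost all class information, that repeating it restores the information, and we find how many passes are needed. Consider high-dimensional finite mixtures with concentrating distances and a fixed number (at least two) of training observations from each sub-class. Let $\gamma>0$ be the energy separation between the classes and $\Delta$ the range of the sub-class scales. Then $L$ passes give perfect classification if $\Delta<(2^L-1)\gamma$. This is exact for the $\ell_\infty$ distance: at equality, all $L$-pass classifiers can have error close to $1/2$. For the $\ell_1$ and $\ell_2$ distances, the worst-case number of passes is also of the order $\log(\Delta/\gamma)$. At the population level, three passes attain the Bayes risk in every separable metric space, whereas two passes can fail in a compact metric space and one pass can fail in a Hilbert space. We also prove the universal consistency of a three-pass hubness-based rule.
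\end{abstract}

\section{Introduction}

A supervised classifier assigns a test case to one of $J$ competing classes on the basis of a labeled training sample. The $k$-nearest neighbor classifier ($k$-NN) needs nothing but distances for this purpose (Cover and Hart, 1967), and in any fixed dimension it attains the Bayes risk in large samples for a suitable $k$ (Stone, 1977). In high-dimension, low-sample-size (HDLSS) situations, it behaves quite differently. Pairwise distances concentrate, and observations from a class with a small scale may become the nearest neighbors of all others (Hall et al., 2005).

Several remedies start from the sorted distances between the test case and the observations of each class. Chan and Hall (2009) subtract a class-specific constant from the squared distances (the CH classifier). Dutta and Ghosh (2016) use class-wise average distances as features (TRAD). Ghosh et al.\ (2024) modified the scale adjustment (MCH), and they proposed a second nearest neighbor classification on the smallest distances from the classes (MDist) or on the first $r$ of them (rMDist). They proved perfect classification for MDist and its $\ell_1$ version when the distances concentrate for each class. For classes that are mixtures, they observed that distinct limiting features for the sub-classes would be enough, but they left open when this happens. The following example shows that it can fail for well-separated classes.

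\textbf{Example 1:} {\it Divide the $d$ coordinates into four equal blocks, and let $\uu_l$ be $2$ on the $l$-th block and $0$ elsewhere. Class-1 is an equal mixture of $N(\uu_1,2\I_d)$, $N(\uu_2,2\I_d)$ and $N(\uu_3+\uu_4,\I_d)$. Class-2 is an equal mixture of $N(\uu_3,2\I_d)$, $N(\uu_4,2\I_d)$ and $N(\uu_1+\uu_2,\I_d)$. There are $m\ge2$ training observations from each sub-class.}

Here the Bayes risk tends to $0$ as $d$ grows. For $\Z\sim N(\uu_1,2\I_d)$, the quantity $\|\Z-\X\|^2/d$ converges to $4$ if $\X$ comes from the same sub-class or from $N(\uu_1+\uu_2,\I_d)$, and to $6$ otherwise. So, in \emph{each} class, $\Z$ finds $m$ observations at the value $4$ and $2m$ at the value $6$. The same is true for all four sub-classes with dispersion $2\I_d$. For two-thirds of the test cases, the limiting sorted distances therefore say nothing about the label.

The two groups of neighbors of $\Z$ can, however, be told apart by their own sorted distances. The nearest neighbors of one group are at the value $4$, and those of the other are at the value $2$. If this is recorded in a first pass through the distances, a second pass identifies the class of $\Z$. This raises two questions. Does such an iteration always recover the lost information, and how many passes does it take? Our answers are as follows.

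\begin{itemize}
\item For HDLSS mixtures with fixed sub-class sample sizes, $L$ passes suffice if the range $\Delta$ of the scales is less than $2^L-1$ times the energy separation $\gamma$. The number of sub-classes plays no role. The threshold is exact for the $\ell_\infty$ distance, and the order $\log(\Delta/\gamma)$ is also needed for the $\ell_1$ and $\ell_2$ distances (Theorem 1). An iterated scale adjustment reaches this threshold with one extra pass when all energy distances are nonnegative (Theorem 2).
\item When the sub-class sample sizes are random, they break the ties seen in Example 1. With equal class sizes, rMDist based on all neighbors then succeeds for any fixed finite mixture with $\gamma>0$, if first the dimension and then the sample size grows. With many sub-classes, all one-pass classifiers can still fail where a rule based on unsorted distances succeeds (Theorem 3).
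\item When the class distributions replace the training sample, the number of passes needed to attain the Bayes risk in all separable metric spaces is exactly three (Theorems 4 and 5). A sample version of the three passes is universally consistent (Theorem 6).
\end{itemize}

The distribution of the distances from a point is known as its distance profile (see, e.g., Dubey et al., 2024). Its iteration is the color refinement of Weisfeiler and Leman (1968), which has been extended to graphons (Greb\'ik and Rocha, 2022), Markov chains (Chen et al., 2022) and point clouds (Delle Rose et al., 2023). Those works ask whether two structures can be distinguished. We ask whether the unobserved label of a point can be predicted.

In infinite dimensions, an example of Preiss (1979) makes $k$-NN inconsistent (C\'erou and Guyader, 2006; Collins et al., 2020); see Gy\"orfi et al.\ (2026) for recent work on $k$-NN in metric spaces. Davies (1971) found two distinct measures that agree on all balls of a compact metric space. Our Theorem 5 builds on these two constructions. Universally consistent classifiers in separable metric spaces are already known (Hanneke et al., 2021; Gy\"orfi and Weiss, 2021), and so are HDLSS classifiers that use unsorted distances (Dutta and Ghosh, 2016; Pal et al., 2016). What is new here is the determination of what sorted distances can and cannot do.

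Section 2 deals with HDLSS mixtures, and Section 3 with general spaces. Section 4 contains some concluding remarks. The proofs are collected in the Appendix.

\section{Iterated distance features in high dimension}

Let $(\X_1,Y_1),\ldots,(\X_n,Y_n)$ be the training sample, with $Y_i\in\{1,\ldots,J\}$, and let $\rho$ be a distance. Put $P_0\equiv0$. For $k\ge0$, define the \emph{profile} $P_{k+1}(\Z)$ of a test case as the unordered list, with multiplicities, of the triples
\[
\big(\rho(\Z,\X_i),\,Y_i,\,P_k(\X_i)\big),\qquad i=1,\ldots,n.
\]
The profile of a training observation is defined in the same way, leaving out its own triple. By induction, $P_{k+1}$ determines $P_k$.

We call a possibly randomized classifier an \emph{$L$-pass classifier} if it depends on $\Z$ only through $P_L(\Z)$. It may depend on the training sample in any manner. Since $P_1(\Z)$ is the collection of sorted distances from the $J$ classes, the $k$-NN (with random tie-breaking), CH, MCH, TRAD, MDist and rMDist classifiers are all one-pass classifiers. They remain so if any other learning method is applied to their features.

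\subsection{Classification based on iterated profiles}

Let $H_k$ be obtained from $P_k$ by ignoring multiplicities at every stage. Thus $H_0\equiv 0$, and $H_{k+1}(\Z)$ is the \emph{set} of the triples $(\rho(\Z,\X_i),Y_i,H_k(\X_i))$. Put $D_0\equiv0$, and let $D_{k+1}$ be the Hausdorff distance between such sets, where two triples $(u,c,h)$ and $(u',c',h')$ are at distance $\max\{|u-u'|,1(c\ne c'),D_k(h,h')\}$. We refer to the $1$-NN classifier based on the feature $H_L$ and the metric $D_L$ as the IMDist (iterated MDist) classifier with $L$ passes. We study it under the following assumptions.

\begin{enumerate}
\item[(B1)] Each class is a mixture of finitely many sub-classes, whose number and mixing proportions do not depend on $d$. The class containing sub-class $a$ is denoted by $c_a$.
\item[(B2)] For independent $\X$ and $\X'$ from sub-classes $a$ and $b$ (possibly $a=b$), $\rho(\X,\X')$ converges in probability to a constant $\tau_{ab}$ as $d\to\infty$.
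\item[(B3)] The training sample has a fixed number $n_a\ge2$ of independent observations from each sub-class $a$.
\end{enumerate}
Define
\[
e_{ab}=2\tau_{ab}-\tau_{aa}-\tau_{bb},\qquad \gamma=\min_{c_a\ne c_b}e_{ab},\qquad \Delta=\max_a\tau_{aa}-\min_a\tau_{aa}.
\]
Assumption (B2) holds if the sub-classes satisfy the moment and weak dependence conditions of Ghosh et al.\ (2024). For $\rho=d^{-1/2}\|\cdot\|_2$, one then has $\tau_{ab}^2=\sigma_a^2+\sigma_b^2+\nu_{ab}^2$, where $\sigma_a^2$ is the limiting average variance and $\nu_{ab}^2$ is the limiting average squared difference of the means. Hence $e_{ab}\ge0$, with equality only if $\nu_{ab}=0$ and $\sigma_a=\sigma_b$. For $\rho=d^{-1}\|\cdot\|_1$, $e_{ab}\ge0$ is the limiting average of the coordinate-wise energy distances. So, $\gamma>0$ is their separation condition, applied to sub-classes.

\begin{theorem}
Let $L\ge1$ and $0<\epsilon<1/2$.
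\begin{enumerate}
\item[(a)] Assume (B1)--(B3) and $\gamma>0$. If $\Delta<(2^L-1)\gamma$, or if the $\tau_{aa}$ take at most $L$ distinct values, the misclassification probability of the IMDist classifier with $L$ passes converges to $0$ as $d\to\infty$.
\item[(b)] For the $\ell_\infty$ distance, there is a two-class problem satisfying (B1)--(B3) with $\Delta=(2^L-1)\gamma>0$, in which every $L$-pass classifier has misclassification probability at least $1/2-\epsilon-o(1)$.
\item[(c)] There is a two-class problem on $\{-1,1\}^d$ satisfying (B1)--(B3), $\gamma>0$ and $\Delta\le 30^L\gamma/\epsilon$ for each of $d^{-1}\|\cdot\|_1$ and $d^{-1/2}\|\cdot\|_2$, in which every $L$-pass classifier based on these distances has misclassification probability at least $1/2-\epsilon-o(1)$.
\end{enumerate}
\end{theorem}

Thus $\gamma>0$ alone guarantees perfect classification after enough passes, but no fixed number of passes works for all mixtures. For $L=1$, the threshold is $\Delta<\gamma$, and under this condition the ordinary $1$-NN classifier is already perfect. Example 1 lies on this boundary, since $\Delta=\gamma=2$ for the scaled squared distance.

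On binary data, every distance of the form $h\{d^{-1}\sum_q\psi(|x_q-y_q|)\}$ is a function of the Hamming distance. So, the failure in (c) cannot be avoided by choosing $h$ and $\psi$, or by combining several such distances. In (b) and (c), the $n_a$ are particular numbers, proportional to the sub-class probabilities. For classifiers that depend on $\Z$ only through $H_L(\Z)$, such as MDist and IMDist, the same problems give the same bound for all $n_a\ge2$.

\subsection{Iterated scale adjustment}

It is enough to carry a single number for each observation from one pass to the next. Put $s_0\equiv0$ and
\begin{equation}\label{eq:s}
s_{k+1}(i)=\tfrac12 s_k(i)+\min_{l\ne i}\big\{\rho(\X_i,\X_l)-\tfrac12 s_k(l)\big\}.
\end{equation}
The iterated MCH classifier with $L$ passes assigns $\Z$ to the class of an $\X_i$ minimizing $\rho(\Z,\X_i)-\frac12s_{L-1}(i)$. Given the distances, it is trained in $O(Ln^2)$ operations. The MCH classifier subtracts half of the average within-class distance. Here the same adjustment is made at the level of sub-classes, without identifying them.

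The recursion (\ref{eq:s}) is the max-norm scaling algorithm of Knight et al.\ (2014), applied to the matrix $(e^{-\rho(\X_i,\X_l)})$ with its diagonal removed. Its first step resembles the local scaling of Conneau et al.\ (2018). Landa et al.\ (2021) used a related matrix scaling to remove heteroskedastic noise.

\begin{theorem}
Assume (B1)--(B3) and $e_{ab}\ge0$ for all $a,b$. If $\Delta<2^{L-1}\gamma$, the misclassification probability of the iterated MCH classifier with $L$ passes converges to $0$ as $d\to\infty$.
\end{theorem}

\subsection{Effect of random sub-class sizes}

Now replace (B3) by random sampling of $m$ observations from each class. The rMDist classifier lists the $r$ smallest distances from each class in increasing order, using the leave-one-out method for training observations. It then applies the Euclidean $1$-NN rule to these vectors in $\R^{Jr}$. For comparison, consider the rule of Pal et al.\ (2016), which keeps the distances unsorted. It uses the label of an $\X_l$ minimizing $\sum_{i\ne l}|\rho(\Z,\X_i)-\rho(\X_l,\X_i)|$.

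\begin{theorem}
Suppose that $m\ge 2$ training observations are drawn at random from each class.
\begin{enumerate}
\item[(a)] Assume (B1), (B2) and $\gamma>0$. As $d\to\infty$, the rMDist classifier with $r=m-1$ has misclassification probability at most $C/\sqrt m+o(1)$, where $C$ depends on the mixtures but not on $m$.
\item[(b)] For every $\epsilon>0$, there exist $m$ and a two-class problem on $\{-1,1\}^d$, satisfying (B1), (B2) and $\gamma>0$ for the scaled $\ell_1$ and $\ell_2$ distances, with the following property. Every one-pass classifier has misclassification probability at least $1/2-\epsilon-o(1)$, while that of the rule of Pal et al.\ (2016) is at most $\epsilon+o(1)$.
\end{enumerate}
\end{theorem}

Part (a) gives a guarantee for mixtures under the natural condition $\gamma>0$. In Example 1, this success is due to sampling variation alone. The random sub-class sizes act as signatures, and the second stage learns them. Part (b) shows that these signatures become useless when there are too many sub-classes.

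\section{Iterated distance features in general spaces}

We now remove sampling variation and ask what the features themselves contain. Let $(X,Y)$ take values in $\mathcal X\times\{1,\ldots,J\}$, where $\mathcal X$ is a separable metric space. Write $\mu$ for the law of $X$, $\eta_j(x)=P(Y=j\mid X=x)$, and $R^*$ for the Bayes risk. Given a continuous symmetric function $\tau$ on $\mathcal X\times\mathcal X$, define the population profiles by $\Phi_0\equiv0$ and
\[
\Phi_{k+1}(x)=\mbox{the law of }\big(\tau(x,X),\,Y,\,\Phi_k(X)\big).
\]
These are Borel maps into spaces of probability measures with the weak topology, and $\Phi_{k+1}$ determines $\Phi_k$. Let $R_L$ be the smallest misclassification probability of a rule based on $\Phi_L(X)$. Then $R_1\ge R_2\ge\cdots\ge R^*$.

Two cases are of interest. In the first, $X$ is the observation and $\tau$ is the metric $\rho$ of $\mathcal X$. In the second, $X$ indexes the sub-classes of a possibly continuous HDLSS mixture, and $\tau$ is the limiting distance. As before, put $e(x,y)=2\tau(x,y)-\tau(x,x)-\tau(y,y)$ and $\Delta=\sup_x\tau(x,x)-\inf_x\tau(x,x)$. We assume the following.

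\begin{enumerate}
\item[(B4)] $\Delta<\infty$, $e\ge0$, and $\sqrt e$ satisfies the triangle inequality.
\end{enumerate}
In the first case, this holds with $\Delta=0$ and $e=2\rho$. In the second, the conditions on $e$ hold for the $\ell_1$ and $\ell_2$ distances, since the square root of an energy distance is a Hilbert space distance (see Sz\'ekely and Rizzo, 2013).

\subsection{Number of passes needed for the Bayes risk}

\begin{theorem}
Assume (B4), and let $L\ge3$. If $f_1,\ldots,f_J$ satisfy $|f_j(x)-f_j(y)|\le\ell\sqrt{e(x,y)}$ for all $x,y$, then
\[
R_L-R^*\le 2\sum_{j=1}^J E|\eta_j(X)-f_j(X)|+2J\ell\sqrt{2^{3-L}\Delta}.
\]
In particular, if $\tau$ is the metric of $\mathcal X$, then $R_3=R^*$ for every distribution of $(X,Y)$.
\end{theorem}

In $\R^d$, the Lebesgue--Besicovitch differentiation theorem gives $R_1=R^*$, because $\eta_j(x)$ is a limit of ratios of masses of balls centered at $x$. Theorem 4 provides a substitute that needs no geometric condition. The number three cannot be reduced.

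\begin{theorem}
Let $\tau$ be the metric of $\mathcal X$, and let $\epsilon>0$.
\begin{enumerate}
\item[(a)] There is a two-class problem on the unit sphere of a separable Hilbert space with $R^*=0$ and $R_1\ge1/2-\epsilon$.
\item[(b)] There is a two-class problem on a compact metric space with $R^*=0$ and $R_2\ge1/2-\epsilon$.
\end{enumerate}
\end{theorem}

For an i.i.d.\ training sample and a test case $Z$, the list $P_1(Z)$ is a random sample from $\Phi_1(Z)$. So, in the problem of part (a), any rule that is a function of $P_1(Z)$ alone has error at least $1/2-\epsilon$ for \emph{every} $n$. This covers all weighted nearest neighbor rules and kernel rules, even if their tuning parameters are chosen from the labeled distances of the test case.

\subsection{A universally consistent three-pass classifier}

Let $k<n$. Let $a(i,l)$ be the probability that $X_l$ is one of the $k$ nearest neighbors of $X_i$ among the other training observations, when ties are broken at random. Put $a(i,i)=0$, and define $a(0,l)$ in the same way for the test case $Z$. Classify $Z$ to a class $j$ maximizing
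\begin{equation}\label{eq:hub}
\widehat\eta_j(Z)=\frac1k\sum_{l=1}^n a(0,l)\,\frac{\sum_{i=1}^n a(i,l)\,1(Y_i=j)}{1+\sum_{i=1}^n a(i,l)}.
\end{equation}
In the first pass, each observation chooses its neighbors. In the second, it counts the labels of those who chose it. In the third, the test case averages these proportions over its own neighbors. This is a version of the hubness-based fuzzy classifier of Toma\v sev et al.\ (2014).

\begin{theorem}
Suppose that the training observations and the test case are i.i.d.\ copies of $(X,Y)$ in a separable metric space. If $k\to\infty$ and $k/n\to0$, the misclassification probability of the classifier (\ref{eq:hub}) converges to $R^*$.
\end{theorem}

The proofs of Theorems 4 and 6 use the familiar fact that a Markov step followed by its time reversal preserves the initial distribution (see, e.g., Lu et al., 2019). The proof of Theorem 6 then follows the scheme of Stone (1977).

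\section{Concluding remarks}

Sorting the distances hides the identities of the neighbors, so an observation with a small scale can imitate a true neighbor. In HDLSS mixtures, each further pass forces the imitation to use about twice as wide a range of scales. In a separable metric space, true neighbors exist at arbitrarily small distances, and three passes always suffice at the population level.

Our lower bounds are worst-case statements, and they rely on exact coincidences among distances. For two or more passes, they concern prescribed sub-class sizes, features that ignore multiplicities, or population profiles. They do not cover all classifiers that exploit sampling variation as in Theorem 3(a). We have not determined the exact threshold for the $\ell_1$ and $\ell_2$ distances, whose growth per pass lies between $2$ and $30$. We also do not know whether two population passes suffice in a Hilbert space. The empirical performance of the iterated classifiers remains to be studied.

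\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

C\'erou, F. and Guyader, A. (2006). Nearest neighbor classification in infinite dimension. \emph{ESAIM Probab. Stat.}, 10, 340--355.

Chan, Y.-B. and Hall, P. (2009). Scale adjustments for classifiers in high-dimensional, low sample size settings. \emph{Biometrika}, 96, 469--478.

Chen, S., Lim, S., M\'emoli, F., Wan, Z. and Wang, Y. (2022). Weisfeiler--Lehman meets Gromov--Wasserstein. \emph{Proc. ICML}.

Collins, B., Kumari, S. and Pestov, V. G. (2020). Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. arXiv:2003.00894.

Conneau, A., Lample, G., Ranzato, M., Denoyer, L. and J\'egou, H. (2018). Word translation without parallel data. \emph{Proc. ICLR}.

Cover, T. and Hart, P. (1967). Nearest neighbor pattern classification. \emph{IEEE Trans. Inform. Theory}, 13, 21--27.

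Davies, R. O. (1971). Measures not approximable or not specifiable by means of balls. \emph{Mathematika}, 18, 157--160.

Delle Rose, V., Kozachinskiy, A., Rojas, C., Petrache, M. and Barcel\'o, P. (2023). Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points. \emph{Proc. NeurIPS}.

Dubey, P., Chen, Y. and M\"uller, H.-G. (2024). Metric statistics: exploration and inference for random objects with distance profiles. \emph{Ann. Statist.}, 52, 757--792.

Dutta, S. and Ghosh, A. K. (2016). On some transformations of high dimension, low sample size data for nearest neighbor classification. \emph{Mach. Learn.}, 102, 57--83.

Ghosh, A., Ghoshal, D., Banerjee, B. and Ghosh, A. K. (2024). On high-dimensional modifications of the nearest neighbor classifier. arXiv:2407.05145.

Greb\'ik, J. and Rocha, I. (2022). Fractional isomorphism of graphons. \emph{Combinatorica}, 42, 365--404.

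Gy\"orfi, L., Pestov, V. G., Walk, H. and Weiss, R. (2026). On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896.

Gy\"orfi, L. and Weiss, R. (2021). Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. \emph{J. Mach. Learn. Res.}, 22.

Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. \emph{J. R. Stat. Soc. B}, 67, 427--444.

Hanneke, S., Kontorovich, A., Sabato, S. and Weiss, R. (2021). Universal Bayes consistency in metric spaces. \emph{Ann. Statist.}, 49, 2129--2150.

Knight, P. A., Ruiz, D. and U\c car, B. (2014). A symmetry preserving algorithm for matrix scaling. \emph{SIAM J. Matrix Anal. Appl.}, 35, 931--955.

Landa, B., Coifman, R. R. and Kluger, Y. (2021). Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. \emph{SIAM J. Math. Data Sci.}, 3, 388--413.

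Lu, Y., Corander, J. and Yang, Z. (2019). Doubly stochastic neighbor embedding on spheres. \emph{Pattern Recognit. Lett.}, 128, 100--106.

Pal, A. K., Mondal, P. K. and Ghosh, A. K. (2016). High dimensional nearest neighbor classification based on mean absolute differences of inter-point distances. \emph{Pattern Recognit. Lett.}, 74, 1--8.

Preiss, D. (1979). Invalid Vitali theorems. \emph{Abstracta, 7th Winter School on Abstract Analysis}, 58--60.

Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.}, 5, 595--620.

Sz\'ekely, G. J. and Rizzo, M. L. (2013). Energy statistics: a class of statistics based on distances. \emph{J. Statist. Plann. Inference}, 143, 1249--1272.

Toma\v sev, N., Radovanovi\'c, M., Mladeni\'c, D. and Ivanovi\'c, M. (2014). Hubness-based fuzzy measures for high-dimensional $k$-nearest neighbor classification. \emph{Int. J. Mach. Learn. Cybern.}, 5, 445--458.

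Weisfeiler, B. and Leman, A. (1968). The reduction of a graph to canonical form and the algebra which appears therein. \emph{Nauchno-Tekhn. Inform., Ser. 2}, 9, 12--16.

\endgroup

\appendix
\section*{\hfill Appendix \hfill}

A \emph{configuration of depth $j$} consists of a finite set $S$ of sub-classes divided into layers $S_0,\ldots,S_j$, labels $c_x\in\{1,2\}$, integer weights $w_x\ge2$, and a symmetric matrix $K=(K_{xy})$ whose diagonal has a constant value $K_*$ on $S_0$. We write $S_{\le m}=S_0\cup\cdots\cup S_m$, $w(A)=\sum_{x\in A}w_x$, and $\delta$ for a unit point mass.

\vspace{0.1in}\noindent
{\bf Lemma 1:} Let $L\ge1$, and let $N\ge4$ be a perfect square. There is a configuration of depth $L$ with the following properties.
\begin{enumerate}
\item[(i)] $w(S_0)\ge(1-2L/N)\,w(S)$, and the two labels have equal weights in $S_0$.
\item[(ii)] Suppose that there are $w_x$ training observations from each $x\in S$, and that the distance between any two different observations, from $x$ and $y$, is a fixed function of $K_{xy}$. Then $P_L(\Z)$ is the same for all test cases from $S_0$.
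\end{enumerate}
Either one of the following can be arranged in addition.
\begin{enumerate}
\item[(iii)] $0\le K_{xy}\le2^L$, $\min_xK_{xx}=1$, $\max_xK_{xx}=2^L$, and $K_{xx}+K_{yy}-2K_{xy}\ge1$ for $x\ne y$, with equality for some pair having different labels.
\item[(iv)] $K_{xy}=\langle\vv_x,\vv_y\rangle$ for vectors with rational coordinates, where $1\le\|\vv_x\|^2\le25^{L-1}N$, and $\|\vv_x-\vv_y\|\ge1$ for $x\ne y$.
\end{enumerate}

\noindent
{\bf Proof:} For $x\in S_{\le m}$, define the nonnegative measure
\[
\pi^m_x=\sum_{y\in S_{\le m}}w_y\,\delta_{(K_{xy},c_y)}-\delta_{(K_{xx},c_x)}+\delta_{(K_*,c_x)}.
\]
The last two terms take care of the leave-one-out method. For $j=1,\ldots,L$, we construct a configuration of depth $j$ with three properties.
\begin{enumerate}
\item[(I)] For $1\le m\le j$, $\pi_x^m$ is the same for all $x\in S_{\le m-1}$.
\item[(II)] There is a group of permutations of $S$ that preserves $K$, the labels, the weights and the layers, and fixes each point of $S_j$. We call its orbits families.
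\item[(III)] For $2\le m\le j$ and each family $F\subseteq S_m$, $\sum_{y\in F}w_y\delta_{K_{xy}}$ is the same for all $x\in S_{\le m-2}$.
\end{enumerate}

\emph{Depth one.} Let $S_0$ have $N$ points of each label, and let $S_1$ have one point of each label. All weights are $2$. For $x\in S_0$, put $K_{xx}=1$, and put $K_{xz}=1$ for the point $z\in S_1$ with the opposite label. All other off-diagonal entries are $0$. For $z\in S_1$, put $K_{zz}=2$ in case (iii) and $K_{zz}=N$ in case (iv). For $x\in S_0$ and each label, $\pi^1_x$ has mass $2$ at the value $1$ and mass $2N$ at the value $0$. So, (I)--(III) hold with the trivial group.

\emph{From depth $j$ to depth $j+1$.} Let $B=0$ in case (iii) and $B=25^{j-1}N$ in case (iv). Take $G$ copies $x^1,\ldots,x^G$ of each point $x$, with the same label, weight and layer, and put
\[
K_{x^gy^{g'}}=K_{xy}\,1(g=g')+B+B\,1(x=y\in S_j).
\]
For $x\notin S_j$, the last term vanishes. The measures in (I) and (III) are therefore shifted by $B$, and they receive an additional mass at the value $B$ that does not depend on $x$. So, (I) and (III) persist for $m\le j$, if the copies of a family are taken as one family.

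After copying, let $\pi$ be the common value of $\pi^j_x$ on $S_{\le j-1}$. For each point $z$ of the old layer $S_j$, let $\pi_z$ be the common value of $\pi^j$ on its copies. The measures $\pi_z$ and $\pi$ are integer-valued, and they give the same total mass to each label. Matching the positive and negative parts of their difference, we can write
\begin{equation}\label{eq:diff}
\pi_z-\pi=\sum\lambda\,\big(\delta_{(\alpha,c)}-\delta_{(\beta,c)}\big),
\end{equation}
with distinct triples $(\alpha,\beta,c)$ and positive integers $\lambda$. Here $\alpha$ and $\beta$ are entries of the copied matrix.

For each term of (\ref{eq:diff}), create two points $f$ with label $c$ and target $z$. One has $(\alpha_f,\beta_f)=(\alpha,\beta)$ and weight $\lambda+2$. The other has $(\alpha_f,\beta_f)=(\beta,\alpha)$ and weight $2$. Put $K_{fx}=\beta_f$ if $x$ is a copy of the target of $f$, and $K_{fx}=\alpha_f$ for all other $x\in S_{\le j}$. The new points form $S_{j+1}$, and the entries within this layer are specified below.

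For every $x\in S_{\le j}$, we now have $\pi^{j+1}_x=\pi+\sum_fw_f\delta_{(\alpha_f,c_f)}$. This is immediate on $S_{\le j-1}$, and it follows from (\ref{eq:diff}) for the copies of $z$. So, (I) holds. Let the old group act simultaneously on all copies, add the permutations of the $G$ copies, and fix the new points. This gives (II). Finally, (III) holds for $m=j+1$, since $K_{fx}=\alpha_f$ on $S_{\le j-1}$.

\emph{Property (i).} Let $W$ be the total weight before copying. The contributions of the other $G-1$ copies to $\pi_z$ and to $\pi$ differ only by $(G-1)w_z(\delta_{(2B,c_z)}-\delta_{(B,c_z)})$. Hence $\sum\lambda\le W+(G-1)w_z$ in (\ref{eq:diff}), and the number of terms is bounded as $G$ grows. It follows that
\[
w(S_{j+1})/w(S_0)\le w(S_j)/w(S_0)+O(1/G).
\]
Later copying does not change these ratios, and the first one is $1/N$. Taking $G$ large enough at each step, we keep all of them below $2/N$. This gives (i).

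\emph{Property (ii).} It is enough to compute the profiles with $K$ in place of the distance. The profile of a training observation from $x$ satisfies
\[
P_{k+1}(x)=\sum_{y\in S}w_y\,\delta_{(K_{xy},c_y,P_k(y))}-\delta_{(K_{xx},c_x,P_k(x))}.
\]
By (II), it is constant on each family. We claim that on $S_{\le L-k}$, $P_k(x)$ depends only on the label, say $P_k(x)=p_k(c_x)$. This is trivial for $k=0$. Assume it for some $k<L$, and take $x\in S_{\le L-k-1}$. The measure
\begin{equation}\label{eq:test}
P_{k+1}(x)+\delta_{(K_*,c_x,p_k(c_x))}
\end{equation}
is the sum of two parts. The first is the image of $\pi_x^{L-k}$ under $(u,c)\mapsto(u,c,p_k(c))$. The second comes from the families in the layers $m\ge L-k+1$. By (I) and (III), neither part depends on $x$, and the claim follows. For $k=L-1$ and $x\in S_0$, (\ref{eq:test}) is the profile of a test case from $x$. This proves (ii).

\emph{Property (iii).} Put $K_{ff}=2^{j+1}$ and $K_{ff'}=0$ for distinct $f,f'\in S_{j+1}$. By induction, all other entries lie in $[0,2^j]$. So, $K_{ff}+K_{xx}-2K_{fx}\ge1$ for $x\ne f$. The inequality is clear for points in different copies and at depth one, where equality occurs for a pair with opposite labels. The new layer is nonempty, because $\pi_z$ charges the value $2^j$ and $\pi$ does not.

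\emph{Property (iv).} At depth one, take distinct coordinate vectors for $S_0$. For $z\in S_1$, take the sum of the $N$ vectors of $S_0$ with the opposite label. In the inductive step, place the copies in orthogonal coordinate subspaces. Using new coordinate vectors, add $\sqrt B\,\ee_0$ to every vector and $\sqrt B\,\ee_z$ to the copies of each old $z\in S_j$. This produces the copied matrix. Its entries lie in $[0,3B]$, since the old squared norms are at most $B$. For $f$ with target $z$, put
\[
\vv_f=B^{-1/2}\big\{\alpha_f\ee_0+(\beta_f-\alpha_f)\ee_z\big\}+\ee_f,
\]
where $\ee_f$ is another new coordinate vector. This gives the prescribed $K_{fx}$, and we use it to define the entries within $S_{j+1}$. We have $1\le\|\vv_f\|^2\le18B+1\le25B$. The coordinates are rational, since $B$ is a perfect square. Distances within a copy do not decrease, those between copies are at least $\sqrt2$, and $\ee_f$ keeps $f$ at distance at least $1$ from all other points. \hfill$\Box$

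\vspace{0.1in}\noindent
{\bf Lemma 2:} Let $\vv_x\in\mathbb Q^p$, $x\in S$, be finitely many vectors, and let $\kappa>0$ be a sufficiently small rational number. There are distributions $F_x$ on $\{-1,1\}^d$ and constants $\lambda_d\to1$ with the following property. For independent $\X\sim F_x$ and $\X'\sim F_y$, with probability tending to $1$,
\[
d^{-1}\|\X-\X'\|_1=(2d)^{-1}\|\X-\X'\|_2^2=\lambda_d\big(1-\kappa^2\langle\vv_x,\vv_y\rangle/p\big).
\]

\noindent
{\bf Proof:} Write $(1+\kappa v_{xl})/2=k_{xl}/Q$ with integers $0\le k_{xl}\le Q$ and $Q\ge2$. Choose $T\to\infty$ with $pQ^T=o(d)$. To generate an observation from $F_x$, draw $U$ uniformly from $\{1,\ldots,T\}$. Form a block indexed by $(l,z)\in\{1,\ldots,p\}\times\{1,\ldots,Q\}^T$, whose entry is $1$ if $z_U\le k_{xl}$ and $-1$ otherwise. Repeat the block as often as it fits, and fill the remaining coordinates with $1$. Let $\lambda_d$ be the proportion of coordinates covered by blocks. With probability $1-1/T$, two observations have $U\ne U'$. The average product of their entries over a block is then exactly $\kappa^2\langle\vv_x,\vv_y\rangle/p$, which gives the formula. \hfill$\Box$

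\vspace{0.1in}\noindent
{\bf Proof of Theorem 1:} (a) Put $h_0\equiv0$ and $h_{k+1}(a)=\{(\tau_{ab},c_b,h_k(b)):b\mbox{ a sub-class}\}$. By induction, $h_{k+1}(a)$ determines $h_k(a)$. Let $\epsilon_d$ be the largest deviation of a distance among the training and test observations from its limit, so that $\epsilon_d\to0$ in probability. By (B3), each sub-class is still represented when one observation is left out. Induction therefore gives $D_k(H_k(\X),h_k(a))\le\epsilon_d$ for every training or test observation $\X$ from $a$. So, it is enough to show that $h_L(a)\ne h_L(a')$ whenever $c_a\ne c_{a'}$.

Suppose instead that $h_L(a)=h_L(a')$, and without loss of generality let $\tau_{aa}\ge\tau_{a'a'}$. We construct sub-classes $b_0=a',b_1,\ldots,b_L$ of class $c_{a'}$ with $h_{L-k}(b_k)=h_{L-k}(a)$. Given $b_k$ with $k<L$, the set $h_{L-k}(b_k)$ contains $(\tau_{b_kb_k},c_{a'},h_{L-k-1}(b_k))$, and hence so does $h_{L-k}(a)$. Thus there is $b_{k+1}$ of class $c_{a'}$ with
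\[
\tau_{ab_{k+1}}=\tau_{b_kb_k}\quad\mbox{and}\quad h_{L-k-1}(b_{k+1})=h_{L-k-1}(b_k)=h_{L-k-1}(a).
\]
Put $g_k=\tau_{aa}-\tau_{b_kb_k}$. Then $g_0\ge0$ and $g_{k+1}-2g_k=e_{ab_{k+1}}\ge\gamma$. Hence $\Delta\ge g_L\ge(2^L-1)\gamma$, and the $L+1$ values $\tau_{b_kb_k}$ are distinct. This contradicts each of the two hypotheses.

\vspace{0.05in}\noindent
(b) Let $N$ be the smallest perfect square with $N\ge L/\epsilon$, so that $4\le N\le4L/\epsilon$. Take the configuration of Lemma 1(iii), and put $\tau_{xy}=2^{L+1}-K_{xy}\in[2^L,2^{L+1}]$. Then $\gamma=1$ and $\Delta=2^L-1$. Let $T=\lfloor d/|S|\rfloor$. On $S\times\{1,\ldots,T\}$, let distinct points $(x,u)$ and $(y,u')$ be at distance $\tau_{xy}$. This is a metric, since the nonzero distances are within a factor $2$ of each other. Mapping each point to its vector of distances, padded with zeros, embeds it isometrically in $(\R^d,\|\cdot\|_\infty)$.

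Let sub-class $x$ be uniform on $\{x\}\times\{1,\ldots,T\}$, with probability $w_x/w(S)$ and $n_x=w_x$. With probability tending to $1$, all observations are distinct, and all distances equal their limits. On this event, by Lemma 1(ii), $P_L(\Z)$ takes one non-random value for all test cases from $S_0$. The decision of an $L$-pass classifier at this value is independent of the test case. By Lemma 1(i), its error is at least $\frac12(1-2L/N)-o(1)\ge\frac12-\epsilon-o(1)$.

\vspace{0.05in}\noindent
(c) Use Lemma 1(iv) with the same $N$, and the distributions of Lemma 2. The error bound follows as in (b). For the $\ell_1$ distance, $\tau_{xy}=1-\kappa^2K_{xy}/p$. So, $\gamma>0$ and
\[
\Delta/\gamma\le25^{L-1}N\le4L\,25^{L-1}/\epsilon<30^L/\epsilon.
\]
For the $\ell_2$ distance, $\tau_{xy}=\sqrt2\,\{1-\kappa^2K_{xy}/(2p)\}+O(\kappa^4)$. Hence $\gamma>0$ and $\Delta/\gamma<30^L/\epsilon$ also hold for this distance when $\kappa$ is small.

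In both (b) and (c), on the event that the distances are exact, $H_L(\Z)$ is a function of $P_L(\Z)$ and does not depend on the values $n_a\ge2$. This justifies the remark made after the theorem. \hfill$\Box$

\vspace{0.1in}\noindent
{\bf Proof of Theorem 2:} The scores are continuous in the distances, so it is enough to show strict separation when the distances equal their limits. By (B3), $s_k$ then depends only on the sub-class. Adding a constant to $s_0$ changes neither $s_1$ nor the classifier, so we may take $s_0\equiv\min_a\tau_{aa}$. For $\theta_k(a)=\tau_{aa}-s_k(a)$, (\ref{eq:s}) becomes
\[
\theta_{k+1}(a)=\tfrac12\theta_k(a)-\tfrac12\min_b\{e_{ab}+\theta_k(b)\}.
\]
If $\theta_k\ge0$, the minimum lies in $[0,\theta_k(a)]$. By induction, $0\le\theta_k\le2^{-k}\Delta$. For a test case from $a$, an observation from $b$ has the score $\frac12\{\tau_{aa}+e_{ab}+\theta_{L-1}(b)\}$. This is at most $\frac12(\tau_{aa}+2^{1-L}\Delta)$ for $b=a$, and at least $\frac12(\tau_{aa}+\gamma)$ if $c_b\ne c_a$. \hfill$\Box$

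\vspace{0.1in}\noindent
{\bf Proof of Theorem 3:} (a) Let $M$ be the number of sub-classes. Let $g$ and $\Gamma$ be the smallest and the largest difference between distinct values of $\tau$. Given the sub-class sizes, let $\mathbf t_a$ and $\mathbf t'_a$ be the limiting feature vectors of a test case and of a training observation from $a$. Deleting one entry from a sorted list with at most $M$ distinct values changes at most $M$ of its first $m-1$ positions. So, $\|\mathbf t_a-\mathbf t_a'\|\le\Gamma\sqrt M$.

Let $c_a\ne c_b$. Since $e_{ab}>0$, we have $\tau_{aa}\ne\tau_{ba}$ or $\tau_{ab}\ne\tau_{bb}$. Hence there are a class $j$ and a level $u$ such that $1(\tau_{ax}\le u)-1(\tau_{bx}\le u)$ is nonzero for some sub-class $x$ of class $j$. Let $V_{ab}$ be the sum of this quantity over the $m$ observations from class $j$. The vectors $\mathbf t_a$ and $\mathbf t_b$ differ by at least $g$ in at least $|V_{ab}|-1$ positions. So, if $|V_{ab}|>C_0:=1+4M\Gamma^2/g^2$, then $\|\mathbf t_a-\mathbf t_b'\|>\Gamma\sqrt M\ge\|\mathbf t_a-\mathbf t'_a\|$.

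The summands of $V_{ab}$ are bounded and i.i.d., and they are either a nonzero constant or have positive variance. In the latter case we apply the Berry--Esseen theorem, and in both cases $P(|V_{ab}|\le C_0)=O(m^{-1/2})$. The probability that some sub-class is absent is exponentially small in $m$. Outside these finitely many events, the conditional error tends to $0$ as $d\to\infty$.

\vspace{0.05in}\noindent
(b) Take $G$ mutually orthogonal copies of the depth-one vectors in Lemma 1(iv), and apply Lemma 2 with a small $\kappa$. As in Theorem 1(c), $\gamma>0$. Give all sub-classes the same probability, and let $m=\lambda(N+1)G$ for an integer $\lambda$. Up to an event of probability $o(1)$, all distances are given by the formula in Lemma 2.

For a test case from $x\in S_0$, $P_1(\Z)$ is then determined by the numbers of Class-1 and Class-2 observations from sub-classes $y$ with $K_{xy}=1$. These are the sample sizes of two sub-classes in the copy containing $x$. Given the training sample, let $\Lambda_c$ be the law of this pair when $x$ is uniform over the points of $S_0$ with label $c$. Every one-pass classifier has error at least
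\[
\frac{N}{2(N+1)}\big\{1-E\,d_{TV}(\Lambda_1,\Lambda_2)\big\}-o(1),
\]
where $d_{TV}$ is the total variation distance.

As $G\to\infty$, the sizes of any fixed number of sub-classes converge to independent Poisson$(\lambda)$ variables. Each point probability of $\Lambda_c$ is an average of $G$ bounded exchangeable terms, whose covariances tend to $0$. So, it converges in probability to the corresponding probability for two independent Poisson$(\lambda)$ variables. By Scheff\'e's lemma, $E\,d_{TV}(\Lambda_1,\Lambda_2)\to0$.

Now let the test case come from any sub-class $x$, and suppose that every sub-class in its copy has at least two training observations. The criterion of Pal et al.\ (2016) is zero for $\X_l$ from $x$. For $\X_l$ from $y\ne x$, it is positive. Indeed, if $y$ is in the same copy, then $K_{xx}\ne K_{yx}$ or $K_{xy}\ne K_{yy}$, and otherwise $K_{xx}\ne0=K_{yx}$. The error of this rule is thus at most $2(N+1)(1+\lambda)e^{-\lambda}$ in the limit $d\to\infty$, $G\to\infty$. Choosing $N$, then $\lambda$, and then $G$ large, we get the result. \hfill$\Box$

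\vspace{0.1in}\noindent
{\bf Proof of Theorem 4:} Put $s_0\equiv\inf_x\tau(x,x)$ and
\[
m_k(x)=\essinf_y\{\tau(x,y)-\tfrac12s_k(y)\},\qquad s_{k+1}=\tfrac12s_k+m_k,
\]
where the essential infimum is with respect to $\mu$. By induction, $m_k$ and $s_{k+1}$ are measurable functions of $\Phi_{k+1}$. For $\theta_k(x)=\tau(x,x)-s_k(x)$, we have
\[
2m_k(x)-\tau(x,x)=\essinf_y\{e(x,y)+\theta_k(y)\}=\theta_k(x)-2\theta_{k+1}(x).
\]
By separability, $(x,\theta_k(x))$ lies in the support of the law of $(X,\theta_k(X))$ for almost every $x$. Since $e$ is continuous and $e(x,x)=0$, the essential infimum is then at most $\theta_k(x)$. Hence $0\le\theta_k\le2^{-k}\Delta$ almost everywhere, by induction.

Fix $k=L-3$ and $\xi>0$, and define
\[
A(x,y)=1\{\tau(x,y)-\tfrac12s_k(y)<m_k(x)+\xi\},\qquad p(x)=EA(x,X)>0.
\]
Given $(X,Y)$, draw $V$ from the density $A(X,\cdot)/p(X)$ with respect to $\mu$. Then $e(X,V)\le2^{-k}\Delta+2\xi$ almost surely. Note that $A(x,y)$ is a function of $\tau(x,y)$, $\Phi_{k+1}(x)$ and $\Phi_k(y)$, and that $p$ is a function of $\Phi_{k+1}$. Therefore
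\[
g_j(v):=P(Y=j\mid V=v)=\frac{E\{1(Y=j)A(X,v)/p(X)\}}{E\{A(X,v)/p(X)\}}
\]
is a function of $\Phi_{k+2}(v)$. The denominator is the density of $V$, so it is almost surely positive and finite at $V$, and we put $g_j=0$ where this fails. It follows that $\widetilde\eta_j(x)=E\{A(x,X)g_j(X)\}/p(x)$ is a function of $\Phi_{k+3}(x)=\Phi_L(x)$.

Let $X'$ be a conditionally independent copy of $X$ given $V$. Then $X'\sim\mu$ and $\widetilde\eta_j(X)=E\{\eta_j(X')\mid X\}$. By (B4), $\sqrt{e(X,X')}\le2\sqrt{2^{-k}\Delta+2\xi}$. Hence
\[
E|\widetilde\eta_j(X)-\eta_j(X)|\le E|\eta_j(X')-\eta_j(X)|\le2E|\eta_j(X)-f_j(X)|+2\ell\sqrt{2^{-k}\Delta+2\xi}.
\]
The excess risk of the rule maximizing $\widetilde\eta_j$ is at most the sum of the left-hand side over $j$. Letting $\xi\to0$, we get the stated bound.

If $\tau$ is the metric, then $\Delta=0$, and every bounded Lipschitz function is also Lipschitz for $\sqrt e$. These functions are dense in $L^1(\mu)$, so $R_3=R^*$. \hfill$\Box$

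\vspace{0.1in}\noindent
{\bf Proof of Theorem 5:} (a) Fix $N\ge3$, and put $q=1-1/N$, $a_k=\sqrt{(1-q)q^k}$ and $\beta_k=\sum_{i\le k}a_i^2=1-q^{k+1}$ for $k\ge0$. Take $N$ infinite rooted trees for each of the two labels. A node at depth $k$ has $N_k=2^{k+1}N$ children. Let $\ee_v,\ee'_v$ be orthonormal vectors indexed by the nodes. Write $p_k=(N_0\cdots N_{k-1})^{-1}$, with $p_0=1$, and $\Pi_k=\prod_{i\ge k}(1-1/N_i)$. We use three kinds of points.
\begin{itemize}
\item A branch $(v_0,v_1,\ldots)$ gives the \emph{leaf} $\sum_ka_k\ee_{v_k}$, with the label of its tree. The leaves of each tree carry the uniform measure of mass $1$.
\item A node $v_k$ with ancestors $v_0,\ldots,v_{k-1}$ gives the \emph{hub} $\sum_{i\le k}a_i\ee_{v_i}+qa_k\ee_{v_k}+b_k\ee'_{v_k}$. It has mass $p_{k+1}\Pi_{k+1}$ and the label opposite to its tree.
\item For each label, the sum of $a_0\ee_v$ over the $N$ roots with that label is a \emph{top hub}. It has mass $\Pi_0$ and the opposite label.
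\end{itemize}
Here $b_k^2=q^{k+1}\{1-(2+q)(1-q)\}>0$. All these points are distinct unit vectors, so $R^*=0$.

Since $\Pi_{i+1}/N_i=\Pi_{i+1}-\Pi_i$, the hubs of a node at depth $k$ and of its descendants have total mass $p_k\sum_{i\ge k}\Pi_{i+1}/N_i=p_k(1-\Pi_k)$. As $\Pi_0\ge1-1/N$, all hubs and top hubs together have mass at most $4$, while the leaves have mass $2N$.

Fix a leaf $x$ with branch $(v_0,v_1,\ldots)$. Its inner product with the hub of $v_k$ is $\beta_k+qa_k^2=\beta_{k+1}$, and its inner product with any other point lies in $\{0,\beta_0,\beta_1,\ldots\}$. The set $\{y:\langle x,y\rangle\ge\beta_k\}$ consists of the leaves through $v_k$, the hubs of $v_k$ and its descendants, and the hub of $v_{k-1}$ (the top hub if $k=0$). These leaves have the label of $x$ and mass $p_k$. These hubs have the other label and mass $p_k(1-\Pi_k)+p_k\Pi_k=p_k$. Thus $\Phi_1$ is the same for all leaves of both classes. After normalizing the measure, we get $R_1\ge N/(2N+4)\ge1/2-1/N$.

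\vspace{0.05in}\noindent
(b) For $N\ge2$, consider the following vertices, where $1\le i,j,k\le N$.
\[
\begin{array}{l|cccc}
\mbox{vertex}&o_{ijk}&h_{ij}&f_i^{\pm}&g^{\pm}\\\hline
\mbox{weight }w&1&1&N-1&N^2\\
\mbox{sign }\sigma&+1&-1&\pm1&\pm1
\end{array}
\]
Each vertex is adjacent to itself. The other edges are $o_{ijk}\sim h_{ij}$, $o_{ijk}\sim f_i^\pm$, $h_{ij}\sim h_{ij'}$, $f_i^+\sim f_i^-$, $f_i^\pm\sim g^-$ and $g^-\sim g^+$. For every vertex $v$,
\begin{equation}\label{eq:null}
\sum_{u\sim v}w(u)\sigma(u)=0.
\end{equation}
Indeed, the terms $f_i^+$ and $f_i^-$ always cancel, and what remains is $1-1$ for $o_{ijk}$, $N-N$ for $h_{ij}$, and $N^2-N^2$ for $f_i^\pm$ and $g^\pm$.

Put $\deg(v)=\sum_{u\sim v}w(u)$, and call $\alpha(v)=(w(v),\deg(v))$ the appearance of $v$. Both $o_{ijk}$ and $h_{ij}$ have appearance $(1,2N)$, and $\alpha(f_i^+)=\alpha(f_i^-)$. So, for every function $\phi$,
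\begin{equation}\label{eq:null2}
\sum_{u\sim v}w(u)\sigma(u)\phi(\alpha(u))=0\quad\mbox{if $v$ is an $o$-vertex.}
\end{equation}
The $o$-vertices carry at least the fraction $1-5/N$ of the weight.

For $m\ge1$, let $V_m$ be this graph with $N=N_m$ and normalized weights, where $\sum_m5/N_m\le\epsilon$. Let $V_0$ consist of two vertices with weights $1/2$ and opposite signs, adjacent to themselves and to each other. Both (\ref{eq:null}) and (\ref{eq:null2}) hold at these two vertices. Let $\mu$ be the product measure on $\mathcal X=\prod_{m\ge0}V_m$. Almost every $x$ has finitely many negative signs, and we give it the label $\sigma(x)=\prod_m\sigma(x_m)\in\{-1,1\}$. Thus $R^*=0$.

Following Davies (1971), if $x$ and $y$ first differ in coordinate $m$, put $\rho(x,y)=2^{-m-1}$ when $x_m\sim y_m$ and $\rho(x,y)=2^{-m}$ otherwise. To check the triangle inequality, note that a third point agreeing with $x$ or $y$ up to coordinate $m$ is at distance $\rho(x,y)$ from the other one. Any other point is at distance at least $2^{-m-1}$ from both. The metric induces the product topology, so $\mathcal X$ is compact. Points have measure zero, and the closed balls of positive radius around $x$ are
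\[
B_m(x)=\{y:y_l=x_l\mbox{ for }l<m,\ y_m\sim x_m\},\qquad m\ge0.
\]

Integrating over coordinate $m$ first, (\ref{eq:null}) shows that the two classes have equal masses in every ball. Also, $\mu(B_m(x))=\deg(x_m)\prod_{l<m}w(x_l)$. So, $\Phi_1(x)$ depends only on the sequence of appearances of the coordinates of $x$.

Let $O$ be the set of $x$ for which $x_1,x_2,\ldots$ are all $o$-vertices, so that $\mu(O)\ge1-\epsilon$. For $x\in O$ and any Borel set $E$, (\ref{eq:null2}) shows in the same way that the two classes have equal masses in $B_m(x)\cap\{\Phi_1\in E\}$. Hence, under $\Phi_2(x)$, the label is uniform and independent of the other two components. Exchanging the two vertices of $V_0$ preserves $\mu$, $\rho$, $\Phi_1$ and $O$, and therefore it preserves $\Phi_2$ on $O$. Since it reverses the label, $R_2\ge\mu(O)/2\ge1/2-\epsilon$. \hfill$\Box$

\vspace{0.1in}\noindent
{\bf Proof of Theorem 6:} Write $X_0=Z$ and $\widehat\eta_j(Z)=\sum_{i\ge1}W_i1(Y_i=j)$, where the weights $W_i$ are read off from (\ref{eq:hub}). In the pooled sample $X_0,\ldots,X_n$, let $b_k(i,l)$ be the probability that $X_l$ is one of the $k$ nearest neighbors of $X_i$, with $b_k(i,i)=0$. Put $d_l=\sum_{i\ge0}b_k(i,l)$. Removing $X_0$ lowers a rank by at most one. So, $b_k(i,l)\le a(i,l)\le b_{k+1}(i,l)$ for $i,l\ge1$, and $d_l\le1+\sum_{i\ge1}a(i,l)$. With $0/0=0$, define
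\[
q_i=\frac1k\sum_l\frac{b_k(i,l)}{d_l},\qquad Q_{ii'}=\frac1k\sum_l\frac{b_k(i,l)\,b_{k+1}(i',l)}{d_l}.
\]
Then $W_i\le\min\{q_0,Q_{0i}\}$ and $0\le1-\sum_iW_i\le q_0$. Moreover, $\sum_iq_i\le(n+1)/k$ and $\sum_iQ_{ii'}\le(k+1)/k\le2$. By exchangeability, $Eq_0\le1/k$.

Let $f:\mathcal X\to[0,1]$ have Lipschitz constant $\ell$. Let $r_i$ be the distance from $X_i$ to its $(k+1)$-th nearest neighbor in the pooled sample, and put $F_i=|\eta_j(X_i)-f(X_i)|+\min\{1,\ell r_i\}$. If $W_i>0$, then $\rho(X_0,X_i)\le r_0+r_i$, and hence $|\eta_j(X_i)-\eta_j(X_0)|\le F_i+F_0$. Again by exchangeability,
\[
E\sum_iW_iF_i\le\frac1{n+1}E\sum_{i,i'}Q_{ii'}F_{i'}\le2EF_0.
\]
Given the $X_i$, the labels are independent. So, the second moment of $\sum_iW_i\{1(Y_i=j)-\eta_j(X_i)\}$ is at most $E\sum_iW_i^2\le1/k$. Combining these bounds, we get
\[
E|\widehat\eta_j(Z)-\eta_j(Z)|\le k^{-1/2}+k^{-1}+3E|\eta_j(X)-f(X)|+3E\min\{1,\ell r_0\}.
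\]
Almost surely, every ball of positive radius around $X_0$ has positive probability. Since $k/n\to0$, the law of large numbers gives $r_0\to0$ in probability. The functions $f$ approximate $\eta_j$ arbitrarily well in $L^1(\mu)$, so the left-hand side tends to $0$. The excess risk is at most its sum over $j$. \hfill$\Box$

\end{document}
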